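# Local stabilization of every infinitesimally rigid formation under biased sinusoidal measurement errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local estimators can stop the motion that inconsistent distance measurements induce in gradient-controlled formations, but the general guarantees of exact compensation rest on a Hurwitz condition on the choice of estimating agents. We remove this condition. For every infinitesimally rigid formation of single integrators, in any dimension, we select estimating agents and small positive offset gains for which a time-invariant, communication-free control converges locally and exponentially. Every sensor may carry sinusoidal errors, and every sensor outside a minimal reference set may also carry a constant offset. The gains of the sinusoidal estimators are arbitrary positive numbers, and the frequencies are learned from sufficiently accurate initial guesses. We also exhibit formations for which no choice of estimating agents satisfies the Hurwitz condition, and show that with sinusoidal errors this condition does not suffice for the existing internal-model control.

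**Index Terms.** Formation control, distributed calibration, internal model principle.

## I. Introduction

Groups of mobile robots can hold a prescribed shape by regulating the distances between neighbors. For an infinitesimally rigid shape, gradient descent of the squared distance errors does so with local exponential convergence [1].

However, when two neighbors disagree about the distance between them, the formation typically becomes distorted and never stops [2], [3]. Garcia de Marina, Cao and Jayawardhana [4] proposed that one *estimating agent* per edge cancel the disagreement with an internal model of a constant plus sinusoids of known frequencies. Their main theorem asserts local exponential convergence if a matrix $Z$, determined by the shape and the estimating agents, is Hurwitz and the gains are suitably restricted. They verified this hypothesis for minimally rigid formations built by adding one vertex at a time.

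Other designs treat triangles or a single mismatch [5], or use estimators driven by velocities, which stop the formation but in general leave it distorted [6], [7]. The closest recent result is [7, Thm. 1]. It covers redundant constraints and several types of sensors, but only constant errors, and its sufficient condition is again a Hurwitz hypothesis with high gains. That hypothesis is the stability of a directed gradient law. For directed laws, it is shown in [8] that every generically rigid graph has an orientation whose matrix is invertible at generic targets, which does not give stability.

In this paper we prove local exponential convergence for *every* infinitesimally rigid target, minimal or not, generic or not. Sinusoidal errors may affect both ends of every edge, their estimator gains are unrestricted, and their frequencies need only be known approximately. For constant errors and minimally rigid targets, our control is that of [4] with edge-dependent positive gains. If the estimating agents are prescribed, a nonsingularity condition suffices, provided that weights near one and offset gains of either sign are allowed. We also show that the theorem of [4] fails as stated for sinusoidal errors. As in [4], our results assume that the initial shape and estimates are close to the true ones.

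The proof rests on a positivity identity for a reading from which the agent subtracts its own displacement, and on a determinant identity for the two ends of an edge. The remaining tools are classical. Closing slow loops in sequence goes back to Fisher and Fuller [9] and Davison [10], and nested minors were used for directed formations in [11]. Our frequency update is of adaptive notch type [12], and an agent's own velocity already drives the estimators of [6], [7].

Sections II and III review rigidity and state two limitations of the existing control. Section IV introduces the new estimators. Section V contains the main theorem, and Section VI selects the estimating agents. Section VII constructs the two counterexamples.

## II. Rigid formations

Consider $n\ge m\ge 2$ agents at positions $x_i\in\mathbb R^m$, stacked in $x$, and an undirected graph $\mathbb G$ with edge set $\mathcal E$. An edge $\{i,j\}$ gives two *readings* (called copies in [7]): $a=(i,j)$, taken by agent $i$, and $\bar a=(j,i)$. Let $\mathcal A$ be the set of all readings and $\mathcal A_i$ those of agent $i$. For a target $x^*$, put
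$$z_a=x_i-x_j,\qquad e_a=\|z_a\|^2-\|x_i^*-x_j^*\|^2 .$$
Let $s_a\in\mathbb R^{mn}$ have $z_a$ in block $i$ and zeros elsewhere, and let $r_a=s_a+s_{\bar a}$, so that $\dot e_a=2r_a^T\dot x$. The *rigidity matrix* $R$ has one row $r_a^T$ per edge. In linearizations and matrix conditions, these quantities are evaluated at $x^*$.

**Definition 2.1** [13]. The framework $(\mathbb G,x^*)$ is *infinitesimally rigid* if $\operatorname{rank}R=N:=mn-m(m+1)/2$. Equivalently, $\ker R$ is the tangent space at $x^*$ of the set $\mathcal X^*$ of configurations congruent to $x^*$. If also $|\mathcal E|=N$, it is *minimally rigid*.

We need coordinates for the shape near such a target. Fix a set $\mathcal E_0$ of $N$ edges whose rows form a matrix $R_0$ of rank $N$, and let $e_0$ collect their errors. Let the columns of $U$ be an orthonormal basis of $(\ker R)^\perp$, so that $R=RUU^T$. Define
$$q(x)=(2R_0U)^{-1}e_0(x),\qquad\text{so that}\quad dq(x^*)=U^T .$$
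Moving a nearest point of $\mathcal X^*$ to $x^*$ shows that every $x$ is congruent to some $x^*+U\eta$ with $\|\eta\|=\operatorname{dist}(x,\mathcal X^*)$. The map $\eta\mapsto q(x^*+U\eta)$ has derivative $I$ at zero. Hence, near $\mathcal X^*$, the norm $\|q\|$ is comparable to $\operatorname{dist}(x,\mathcal X^*)$, and every smooth congruence-invariant function is a smooth function of $q$. This applies to $e_a$, $s_a^Ts_b$ and $dq(x)s_a(x)$. In particular, $e_a=2r_a^TUq+O(\|q\|^2)$.

## III. Gradient control and the limits of existing estimators

The agents obey $\dot x_i=u_i$. Reading $a$ returns
$$y_a=e_a+\mu_a(t),$$
where $\mu_a$ is an unknown error, and gradient control is $u_i=-\sum_{a\in\mathcal A_i}z_ay_a$. As in [4], $z_a$ is treated as exact and is used only as a multiplier.

In [4], one reading of each edge is exact and the other belongs to the estimating agent. Let $S_2$ and $S_1$ have the rows $s_a^T$ of these two kinds of readings respectively, so that $R=S_1+S_2$. Indexing by edges $k$, the closed loop is
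$$\dot x=-S_2^Te-S_1^T\alpha,\qquad \alpha_k=e_k+\mu_k-B^T\xi_k,\qquad \dot\xi_k=\Lambda\xi_k+\kappa B\alpha_k. \tag{1}$$
Here $\mu_k=B^Tw_k$ and $\dot w_k=\Lambda w_k$. The matrix $\Lambda$ is skew-symmetric with eigenvalues $0,\pm\mathrm j\omega_1,\dots,\pm\mathrm j\omega_p$, and $(B^T,\Lambda)$ is observable. Theorem 5.1 of [4] asserts local exponential stability for suitable $\kappa$ and $B$ whenever
$$Z=-RS_2^T$$
is Hurwitz. There are two obstacles, both proved in Section VII.

**Proposition 3.1.** There is a nonempty open set of minimally rigid planar frameworks with 15 agents for which $Z$ is not Hurwitz for any choice of estimating agents.

**Proposition 3.2.** There are a minimally rigid planar framework with four agents, a choice of estimating agents with $Z$ Hurwitz, and $\omega^*>0$ with the following property. If $p\ge1$ and $0<\omega_l\le\omega^*$ for all $l$, then the target $e=0$, $\xi=w$ of (1) is unstable for every $\kappa>0$ and every $B$ with $(B^T,\Lambda)$ observable.

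The proof in [4] perturbs from the case in which the sinusoidal part of $B$ vanishes. The oscillatory modes are then unobservable, so the block called $L_4$ there is not Hurwitz. The constant case $p=0$ is unaffected.

## IV. Estimator-based gradient control

### A. Estimating agents

We choose a set $\mathcal K\subset\mathcal A$. For $a=(i,j)\in\mathcal K$, agent $i$ estimates the constant offset of reading $a$. The readings outside $\mathcal K$ are the *references*. They define the shape and are taken to have no offset; Remark 5.5 relaxes this.

### B. Modeling the measurement errors

Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, and let superscripts $(1),(2)$ denote the components of a vector in $\mathbb R^2$. For every $a\in\mathcal A$, references included, we assume
$$\mu_a=w_{a0}+\sum_{l=1}^{p_a}w_{al}^{(1)},\qquad \dot w_{a0}=0,\qquad \dot w_{al}=\omega_{al}Jw_{al}, \tag{2}$$
with $p_a\ge0$ and $w_{a0}=0$ for $a\notin\mathcal K$. The amplitudes $\|w_{al}\|$ may vanish. The vector $\omega=(\omega_{al})$ lies in a known compact set $\Omega$. At each point of $\Omega$ the frequencies are positive, and those of any one reading are distinct.

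### C. Estimator-based control

Agent $i$ applies
$$u_i=-\sum_{a\in\mathcal A_i}c_az_a\alpha_a,\qquad \alpha_a=y_a-\hat\mu_a,\qquad \hat\mu_a=\xi_{a0}+\sum_l\xi^{(1)}_{al}, \tag{3}$$
with weights $c_a>0$. For $a\notin\mathcal K$ we set $c_a=1$ and $\xi_{a0}\equiv0$. Given gains $\gamma_{al}>0$, put $\gamma_a=\sum_l\gamma_{al}$. From its own input, the agent computes
$$v_a=\frac{2z_a^Tu_i}{c_a},\qquad \psi_{al}=\gamma_{al}\hat\omega_{al}\begin{bmatrix}\hat\omega_{al}\alpha_a\\ v_a\end{bmatrix},$$
and runs
$$\begin{aligned}
\dot\xi_{a0}&=\kappa_a(\alpha_a-\gamma_av_a)\qquad(a\in\mathcal K),\\
\dot\xi_{al}&=\hat\omega_{al}J\xi_{al}+\psi_{al},\\
\dot{\hat\omega}_{al}&=\epsilon\,\frac{(J\xi_{al})^T\psi_{al}}{1+\|\xi_{al}\|^2}.
\end{aligned}\tag{4}$$
This control is smooth and time-invariant. It uses no communication and no common frame.

### D. State-space model of the closed-loop system

Put $\theta=w-\xi$, $\tilde\omega=\omega-\hat\omega$ and $\zeta=(q,\theta)$. Then
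$$\dot\theta_{al}=\omega_{al}J\theta_{al}+\tilde\omega_{al}J\xi_{al}-\psi_{al}. \tag{5}$$
By Section II, the signals $\alpha_a$, $v_a$, $\psi_{al}$ and $\dot q$ are smooth functions of $(\zeta,\hat\omega)$ that vanish at $\zeta=0$. With $\rho=\|\zeta\|+\|\tilde\omega\|$, we obtain
$$\dot\zeta=A(\omega)\zeta+E\operatorname{col}(\tilde\omega_{al}Jw_{al})+O(\rho\|\zeta\|), \tag{6}$$
uniformly in $w$ and $\omega\in\Omega$, where $E$ is the inclusion of the coordinates $\theta_{al}$, $l\ge1$. The matrix $A(\omega)$ is that of the linear system
$$\begin{aligned}
\dot q&=U^Tu, & \dot\theta_{a0}&=-\kappa_a\beta_a\quad(a\in\mathcal K),\\
\dot\theta^{(1)}_{al}&=-\omega_{al}\theta^{(2)}_{al}-\gamma_{al}\omega_{al}^2\alpha_a,\qquad & \dot\theta^{(2)}_{al}&=\omega_{al}(\theta^{(1)}_{al}-\gamma_{al}v_a),
\end{aligned}\tag{7}$$
in which
$$\begin{gathered}
e_a=2r_a^TUq,\qquad \nu_a=\sum_l\theta^{(1)}_{al},\qquad \alpha_a=e_a+\theta_{a0}+\nu_a,\\
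u=-\sum_ac_as_a\alpha_a,\qquad v_a=2s_a^Tu/c_a,\qquad \beta_a=\alpha_a-\gamma_av_a .
\end{gathered}$$

For $\mathcal I\subset\mathcal A$, define
$$D=I+2\sum_{a\in\mathcal A}\gamma_as_as_a^T,\qquad F_{\mathcal I}=U^TD^{-1}\sum_{a\notin\mathcal I}c_as_ar_a^TU,\qquad \Delta(\mathcal I)=\det F_{\mathcal I}. \tag{8}$$
These do not depend on $\omega$. The matrix $D$ is positive definite, and neither $D$ nor $F_{\mathcal K}$ depends on the weights on $\mathcal K$.

If all $\dot\theta^{(2)}_{al}$ vanish in (7), then $\nu_a=\gamma_av_a$, and therefore
$$\beta_a=e_a+\theta_{a0},\qquad Du=-\sum_ac_as_a\beta_a. \tag{9}$$

Finally, suppose that all weights are one and that $\mathcal I$ consists of both readings of some edges outside $\mathcal E_0$, possibly none. If $R'$ collects the rows of the remaining edges, then
$$F_{\mathcal I}=(U^TD^{-1}U)(U^TR'^TR'U),\qquad\text{so}\quad\Delta(\mathcal I)>0, \tag{10}$$
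because both factors are positive definite.

## V. Stability analysis

We say that (3)–(4) *compensates the errors* if for every $\bar w>0$ there is $\delta>0$ with the following property. Take any errors (2) with $\omega\in\Omega$ and amplitudes at most $\bar w$, and any initial state with
$$\operatorname{dist}(x(0),\mathcal X^*)+\|\xi(0)-w(0)\|+\|\hat\omega(0)-\omega\|<\delta .$$
Then $e$, $\xi-w$, $\hat\mu-\mu$ and $\dot x$ converge exponentially to zero, and $x$ converges to a point of $\mathcal X^*$. Moreover, $\hat\omega_{al}\to\omega_{al}$ exponentially whenever $w_{al}\ne0$. The rate may depend on the amplitudes.

**Theorem 5.1.** Let $(\mathbb G,x^*)$ be infinitesimally rigid in $\mathbb R^m$. Fix any $\Omega$ as in Section IV-B and any gains $\gamma_{al}>0$.

(i) There are a set $\mathcal K$, gains $\kappa_a>0$ and $\epsilon^*>0$ such that the control with unit weights compensates the errors for all $0<\epsilon<\epsilon^*$. The references consist of one reading from each edge of $\mathcal E_0$.

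(ii) If $\mathcal K$ is prescribed and $F_{\mathcal K}$ is nonsingular, there are weights arbitrarily close to one, nonzero real gains $\kappa_a$ and $\epsilon^*>0$ such that the control compensates the errors for all $0<\epsilon<\epsilon^*$.

In both cases, if $\omega$ is known, one may take $\epsilon=0$ and $\hat\omega\equiv\omega$, and then $\delta$ is independent of $\bar w$.

For $\mathcal I\subset\mathcal K$, let $A_{\mathcal I}(\omega)$ be the matrix of (7) after setting $\theta_{a0}\equiv0$, and deleting its equation, for all $a\notin\mathcal I$. Thus $A=A_{\mathcal K}$. We first treat the oscillators alone.

**Lemma 5.2.** With unit weights, $A_\emptyset(\omega)$ is Hurwitz for all $\omega\in\Omega$ and all $\gamma_{al}>0$.

*Proof.* Let the complex vector $(q,\theta)$ satisfy the eigenvalue equations for some $\lambda$ with $\operatorname{Re}\lambda\ge0$. We show that it is zero.

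If $\lambda=0$, then (9) gives $0=U^Tu=-2F_\emptyset q$. By (10), $q=0$. Then $u=0$ by (9), and (7) gives in turn $\theta^{(1)}=0$, $\alpha=0$ and $\theta^{(2)}=0$.

If $\lambda\ne0$, put $h=u/\lambda$ and $\sigma_a=\alpha_a-2s_a^Th$. Then $q=U^Th$ and $e_a=2r_a^Th$. Eliminating $\theta^{(2)}_{al}$ from (7) gives
$$(\lambda^2+\omega_{al}^2)\theta^{(1)}_{al}=-\gamma_{al}\omega_{al}^2\lambda\sigma_a .$$
If $\lambda=\pm\mathrm j\omega_{al}$ for some $l$, then $\sigma_a=0$. Otherwise,
$$\nu_a=-\sigma_a\sum_l\frac{\gamma_{al}\omega_{al}^2}{2}\Big(\frac1{\lambda-\mathrm j\omega_{al}}+\frac1{\lambda+\mathrm j\omega_{al}}\Big),$$
and the sum has nonnegative real part. In both cases,
$$\operatorname{Re}(\overline{\nu_a}\,\sigma_a)\le0. \tag{11}$$

Now multiply $\lambda h=-\sum_as_a(e_a+\nu_a)$ by the conjugate transpose of $h$. Pairing $a$ with $\bar a$ gives $\sum_a\overline{s_a^Th}\,e_a=\frac14\|e\|^2$, where the norm is taken over $\mathcal A$. Hence
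$$-2\operatorname{Re}\sum_a\overline{\nu_a}\,s_a^Th=2\operatorname{Re}\lambda\,\|h\|^2+\tfrac12\|e\|^2 .$$
Since $\alpha=e+\nu$, it follows that
$$\operatorname{Re}\sum_a\overline{\nu_a}\,\sigma_a=\tfrac12\|\nu\|^2+\tfrac12\|\alpha\|^2+2\operatorname{Re}\lambda\,\|h\|^2. \tag{12}$$

By (11) and (12), $\nu=\alpha=0$. So $e=0$, $q=0$, $u=0$ and $\lambda\theta_{al}=\omega_{al}J\theta_{al}$. For each $a$, at most one $\theta_{al}$ can be nonzero, because the frequencies of reading $a$ are distinct. Its first component equals $\nu_a=0$, and then its second component vanishes too. ∎

Next we add the offset estimators one at a time, following [9], [10]. We write $\mathcal I+a$ for $\mathcal I\cup\{a\}$.

**Lemma 5.3.** Suppose that $A_{\mathcal I}$ is Hurwitz on $\Omega$, with nonzero gains on $\mathcal I$. Let $a\in\mathcal K\setminus\mathcal I$, suppose that $\Delta(\mathcal I)$ and $\Delta(\mathcal I+a)$ are nonzero, and put $\tau=\Delta(\mathcal I+a)/\Delta(\mathcal I)$. Then $A_{\mathcal I+a}$ is Hurwitz on $\Omega$ whenever $\kappa_a\tau>0$ and $|\kappa_a|$ is sufficiently small.

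*Proof.* Let $\zeta_{\mathcal I}$ be the state of $A_{\mathcal I}$, and write $\beta_a=f^T\zeta_{\mathcal I}+d\theta_{a0}$. Then
$$A_{\mathcal I+a}=\begin{bmatrix}A_{\mathcal I}&g\\-\kappa_af^T&-\kappa_ad\end{bmatrix}$$
for some vector $g$. The number $d-f^TA_{\mathcal I}^{-1}g$ is the value of $\beta_a$ at the equilibrium of $\zeta_{\mathcal I}$ under the constant input $\theta_{a0}=1$.

At that equilibrium, $\beta_b=0$ for $b\in\mathcal I$ and $U^Tu=0$. Thus (9) gives $2F_{\mathcal I}q+c_aU^TD^{-1}s_a=0$. By the matrix determinant lemma,
$$\beta_a=1-c_ar_a^TUF_{\mathcal I}^{-1}U^TD^{-1}s_a=\tau .$$
Consequently $\det A_{\mathcal I+a}=-\kappa_a\tau\det A_{\mathcal I}$.

As $\kappa_a\to0$, one eigenvalue tends to zero and the others tend to those of $A_{\mathcal I}$, uniformly on the compact set $\Omega$. For small $|\kappa_a|$, the latter lie in the open left half-plane, are closed under conjugation, and have a product with the sign of $\det A_{\mathcal I}$. The remaining eigenvalue is therefore real with the sign of $-\kappa_a\tau$. ∎

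*Proof of Theorem 5.1.* We first make $A$ Hurwitz on $\Omega$.

For (i), Proposition 6.1 below, which uses only (8) and (10), gives a chain from $\emptyset$ to $\mathcal K$ that adds one reading at a time and keeps $\Delta$ positive. Start from Lemma 5.2 and apply Lemma 5.3 along this chain. All gains are positive.

For (ii), each $\Delta(\mathcal I)$ with $\mathcal I\subset\mathcal K$ is a polynomial in $(c_a)_{a\in\mathcal K}$ whose value at zero is $\Delta(\mathcal K)\ne0$. So there are weights arbitrarily close to one at which none of these polynomials vanishes. For weights close enough to one, $A_\emptyset$ is Hurwitz on $\Omega$ by Lemma 5.2 and compactness. Apply Lemma 5.3 to the readings of $\mathcal K$ in any order.

We turn to the nonlinear system. Let $P(\omega)\succ0$ solve $A^TP+PA=-I$, and put
$$\Gamma=2\max_\Omega\|P\|^2,\qquad \epsilon^*=\frac1{2\sqrt\Gamma}.$$
By (6) and Young's inequality,
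$$\frac{d}{dt}\zeta^TP\zeta\le-\big(\tfrac12-O(\rho)\big)\|\zeta\|^2+\Gamma\sum_{a,\,l\ge1}\|w_{al}\|^2\tilde\omega_{al}^2. \tag{13}$$
If $\tilde\omega\equiv0$, this already gives exponential decay of $\zeta$ from a neighborhood independent of $w$.

Otherwise, fix $0<\epsilon<\epsilon^*$ and $\bar w$. The implied constants below may depend on them, but not on $\omega\in\Omega$ or on the particular $w$. Define
$$\epsilon_{al}=\frac{\epsilon}{1+\|w_{al}\|^2},\qquad \chi_{al}=\tilde\omega_{al}-\epsilon_{al}(Jw_{al})^T\theta_{al},$$
and note that $\epsilon_{al}$ is constant in time. The map $\xi\mapsto J\xi/(1+\|\xi\|^2)$ is Lipschitz and $\psi_{al}=O(\|\zeta\|)$. Hence (4) and (5) give
$$\begin{aligned}
\dot{\tilde\omega}_{al}&=-\epsilon_{al}(Jw_{al})^T\psi_{al}+O(\|\zeta\|^2),\\
\frac{d}{dt}(Jw_{al})^T\theta_{al}&=\tilde\omega_{al}w_{al}^T\xi_{al}-(Jw_{al})^T\psi_{al}.
\end{aligned}$$
The terms in $\psi_{al}$ cancel in $\dot\chi_{al}$, leaving
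$$\dot\chi_{al}=-\epsilon_{al}\tilde\omega_{al}\big(\|w_{al}\|^2-w_{al}^T\theta_{al}\big)+O(\|\zeta\|^2).$$
With the indices omitted, we have
$$\begin{gathered}
-2\chi\tilde\omega=-\chi^2-\tilde\omega^2+(\chi-\tilde\omega)^2,\qquad \|w\|\,|\chi-\tilde\omega|\le\epsilon\|\theta\|,\\
2|\chi\tilde\omega\,w^T\theta|\le\rho\big(\|w\|^2\chi^2+\|\zeta\|^2\big).
\end{gathered}$$
Since $\chi_{al}=O(\rho)$, these yield
$$\frac{d}{dt}\frac{\chi_{al}^2}{\epsilon_{al}}\le-\|w_{al}\|^2\big(\tilde\omega_{al}^2+(1-\rho)\chi_{al}^2\big)+\epsilon^2\|\theta_{al}\|^2+O(\rho)\|\zeta\|^2. \tag{14}$$

Let $V=\zeta^TP\zeta+\Gamma\sum\chi_{al}^2/\epsilon_{al}$. As $\Gamma\epsilon^2<1/4$, (13) and (14) imply, for small $\rho$,
$$\dot V\le-\tfrac18\|\zeta\|^2-\tfrac\Gamma2\sum\|w_{al}\|^2\chi_{al}^2. \tag{15}$$
The function $V$ is bounded above and below by fixed positive multiples of $\rho^2$. So, for small $\delta$, the solution remains for all time in the region where (15) holds.

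Let $V'$ be $V$ without the terms for which $w_{al}=0$. Those terms contribute nothing to the sum in (13), so (15) also holds for $V'$. Its right-hand side is at most a negative multiple of $V'$. Thus $\zeta$, and each $\tilde\omega_{al}$ with $w_{al}\ne0$, decay exponentially. Finally, $\dot x=O(\|\zeta\|)$ is integrable, so $x$ converges to a point of $\mathcal X^*$. ∎

**Remark 5.4.** Consider a minimally rigid target with one estimating agent per edge. At $\gamma=0$ we have $F_{\mathcal K}=U^TS_2^TRU$, which is similar to $-Z$ through $RU$. Since $\Delta(\mathcal K)$ is rational in $\gamma$, part (ii) applies whenever $Z$ is nonsingular, for all small $\gamma$ and for almost all $\gamma$. This includes every choice of estimating agents allowed in [4].

**Remark 5.5.** In part (i), the references may also have small offsets. Since $R_0$ has full row rank, some $x^{**}$ near $x^*$ satisfies $e_a(x^{**})=-w_{a0}$ for every reference. Taking $x^{**}$ as the target removes these offsets and shifts the others, without changing the readings or the control. The Hurwitz property of $A$ and the inequality $\Gamma\epsilon^2<1/4$ persist. The formation then stops at the shape of $x^{**}$.

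## VI. Selecting the estimating agents

It remains to find the chain used in part (i). It can be built edge by edge, without backtracking.

**Proposition 6.1.** Let the target be infinitesimally rigid and all weights equal to one. There is a chain $\emptyset=\mathcal I_0\subset\mathcal I_1\subset\dots\subset\mathcal K$, adding one reading at a time, such that every $\Delta(\mathcal I_k)$ is positive and $\mathcal A\setminus\mathcal K$ consists of one reading from each edge of $\mathcal E_0$. It is found by evaluating at most $2|\mathcal E|$ determinants of order $N$.

*Proof.* Suppose that $a,\bar a\notin\mathcal I$. The function
$$\varphi(s)=\det\big(F_{\mathcal I+a+\bar a}+U^TD^{-1}s\,r_a^TU\big)$$
is affine in $s$, because the perturbation has rank at most one with a fixed row factor. Thus $\varphi(s_{\bar a})+\varphi(s_a)=\varphi(r_a)+\varphi(0)$, that is,
$$\Delta(\mathcal I+a)+\Delta(\mathcal I+\bar a)=\Delta(\mathcal I)+\Delta(\mathcal I+a+\bar a). \tag{16}$$

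First process the edges outside $\mathcal E_0$. By (10), both terms on the right of (16) are positive, so at least one term on the left is positive. Add the corresponding reading, and then the other reading of the edge.

Then process the edges of $\mathcal E_0$. Now $F_{\mathcal I+a+\bar a}$ involves at most $N-1$ distinct rows $r_b^TU$, so it is singular. Hence
$$\Delta(\mathcal I+a)+\Delta(\mathcal I+\bar a)=\Delta(\mathcal I)>0 .$$
Add a reading whose determinant is at least $\Delta(\mathcal I)/2$, and keep the other as a reference. ∎

In the second stage, the static gains $\tau$ seen by the two ends of an edge add up to one. The rule makes the end with the larger gain the estimating agent.

**Corollary 6.2.** For constant errors and every minimally rigid framework in $\mathbb R^m$, one can choose one estimating agent per edge and edge-dependent gains $\kappa_k>0$ for which the control (1) is locally exponentially stable at the desired shape.

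*Proof.* Apply Theorem 5.1(i) with all $p_a=0$ and $\mathcal E_0=\mathcal E$. Then $\gamma_a=0$, and (3)–(4) is (1) with $\Lambda=0$, $B=1$ and gains $\kappa_k$. ∎

In this case the offsets may be large and entirely unknown. The initialization $\xi_{a0}(0)=y_a(0)$ gives $\theta_{a0}(0)=-e_a(0)$, so only the initial shape has to be near the target.

## VII. Two planar examples

### A. Formations with no Hurwitz choice

*Proof of Proposition 3.1.* Let $x_1,x_2,x_3$ form a unit equilateral triangle with sides $t_i=x_i-x_{i+1}$, indices modulo 3. Join $x_i$ by a leg to a base agent at $x_i-\ell_i$, and join the three base agents to one another. The leg $\ell_i$ is determined by $X_i=t_i^TJ\ell_i$ and $Y_i=t_{i-1}^TJ\ell_i$. For small $\eta>0$, take
$$(X_1,Y_1)=\eta(1,5),\qquad (X_2,Y_2)=(X_3,Y_3)=\eta^2(3,1).$$
Attach four copies of the triangle and its legs to the same base. This gives 15 agents and 27 edges.

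The base is a nondegenerate triangle. An infinitesimal motion fixing it has, on each copy, velocities $\sigma_iJ\ell_i$ with $\sigma_iX_i=\sigma_{i+1}Y_{i+1}$. Since $X_1X_2X_3\ne Y_1Y_2Y_3$, all $\sigma_i$ vanish. So the framework is minimally rigid.

Say that the non-estimating agent of an edge *owns* it. If an agent owns three or more edges, then $S_2$ has dependent rows and $Z$ is singular. Otherwise at most $30-27=3$ agents own fewer than two edges, so in some copy each agent owns exactly two. These agents must own their legs, and own the three sides in one of the two cyclic orders.

The matrix $Z$ is then block triangular. One diagonal block is $-R_cS_c^T$, where $R_c$ and $S_c$ are the $6\times6$ submatrices of $R$ and $S_2$ for this copy. This block has the same spectrum as $-S_c^TR_c$.

If agent $i$ owns the side towards $i+1$, the eigenvalue equations of $-S_c^TR_c$ are
$$(\lambda I+\ell_i\ell_i^T+t_it_i^T)h_i=t_it_i^Th_{i+1}.$$
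For $\lambda>0$, they have a nonzero solution if $L(\lambda)=1$, where
$$L(\lambda)=\prod_{i=1}^3t_{i-1}^T(\lambda I+\ell_i\ell_i^T+t_it_i^T)^{-1}t_i=\prod_{i=1}^3\frac{X_iY_i-\lambda/2}{X_i^2+\lambda(1+\|\ell_i\|^2+\lambda)}.$$
As $\eta\to0$, we have $L(\eta^3)\to5\cdot(-\tfrac12)^2=5/4$. The opposite cyclic order exchanges $X_i$ and $Y_i$, and gives $L(0)=9/5$. In both cases $L(\lambda)\to0$ as $\lambda\to\infty$. Thus, for small $\eta$, the matrix $Z$ has a positive eigenvalue.

Minimal rigidity and these finitely many instabilities persist under small changes of the positions. Owning three edges makes $Z$ singular at all positions. This gives the open set, and allows the copies to be separated. ∎

### B. Instability under the Hurwitz condition

We use a thin shape. For constant errors, it was observed numerically in [7, Remark 5] that slow estimators can destabilize such shapes.

*Proof of Proposition 3.2.* Take
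$$x_1=(-1,0),\quad x_2=(1,0),\quad x_3=(2,\eta),\quad x_4=(0,1),\qquad \eta=1/50,$$
with edges $12,13,23,14,24$. Let the agent with the smaller label estimate each edge, which follows the rule of [4, Sec. VI]. Then $RS_2^T$ is block triangular with positive definite Gram matrices on the diagonal. So the framework is minimally rigid and $Z$ is Hurwitz. On the other hand,
$$R(2S_2+S_1)^T=\begin{bmatrix}
12&6&-2&2&2\\
6&27+3\eta^2&6+2\eta^2&3+\eta&0\\
-4&6+2\eta^2&3+3\eta^2&0&\eta-1\\
2&3+\eta&0&6&0\\
4&0&\eta-1&0&6\end{bmatrix}$$
has determinant $160\eta(9\eta^3-5\eta^2+95\eta-3)<0$.

Define
$$G(\lambda)=\kappa B^T(\lambda I-\Lambda)^{-1}B,\qquad \Phi(\lambda,g)=\det\big[(1+g)(\lambda I+2RS_2^T)+2RS_1^T\big].$$
Away from the poles of $G$, the eigenvalue equations of the linearized error system of (1) reduce to
$$e=(1+G(\lambda))\alpha,\qquad \lambda e=-2RS_2^Te-2RS_1^T\alpha .$$
So every root of $\Phi(\lambda,G(\lambda))$ is an eigenvalue. Skew-symmetry of $\Lambda$ gives
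$$\operatorname{Re}G(\lambda)=\kappa\operatorname{Re}\lambda\,\|(\lambda I-\Lambda)^{-1}B\|^2 .$$
It therefore suffices to find a root with $\operatorname{Re}G(\lambda)>0$.

Since $\Phi(0,0)>0>\Phi(0,1)$, we have $\Phi(0,g_0)=0$ for some $g_0\in(0,1)$. Choose a closed disc $\mathcal D$ centered at $g_0$, of radius at most $g_0/2$, whose boundary contains no zero of $\Phi(0,\cdot)$. Choose $\omega^*>0$ so that
$$\Phi(\lambda,g)\ne0\qquad\text{for } |\lambda|\le11\omega^*,\ g\in\partial\mathcal D. \tag{17}$$
These choices do not involve $\kappa$ or $B$.

Let $\|\Lambda\|\le\omega^*$, $g\in\mathcal D$ and $t\in[0,1]$. By the Bauer–Fike theorem, each eigenvalue of $t\Lambda+\kappa BB^T/g$ is within $\omega^*$ of $0$ or of $\kappa\|B\|^2/g$. The modulus of the latter number lies in $[k,3k]$, where $k=2\kappa\|B\|^2/(3g_0)$. Put $\varrho=2\omega^*$ if $k>3\omega^*$, and $\varrho=11\omega^*$ otherwise. Then none of these eigenvalues has modulus $\varrho$. Every solution of $G(\lambda)=g$ is such an eigenvalue for $t=1$, so $G$ avoids $\mathcal D$ on the circle $|\lambda|=\varrho$.

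At $t=0$, zero is an eigenvalue, because $p\ge1$. By continuity, $\Lambda+\kappa BB^T/g_0$ has an eigenvalue $\lambda_0$ with $|\lambda_0|<\varrho$. Its eigenvector $y$ has $B^Ty\ne0$ by observability. Hence $\operatorname{Re}\lambda_0\|y\|^2=\kappa|B^Ty|^2/g_0>0$, and $G(\lambda_0)=g_0$.

The bounded open set
$$\mathcal O=\{\lambda:|\lambda|<\varrho,\ G(\lambda)\in\operatorname{int}\mathcal D\}$$
thus contains $\lambda_0$. Its closure contains no pole of $G$, and $G(\partial\mathcal O)\subset\partial\mathcal D$. By (17), the analytic functions $\Phi(t\lambda,G(\lambda))$, $0\le t\le1$, have no zeros on $\partial\mathcal O$. By Rouché's theorem, they all have the same number of zeros in $\mathcal O$. At $t=0$, the point $\lambda_0$ is a zero. So there is a zero at $t=1$, and it satisfies $\operatorname{Re}G(\lambda)>0$. ∎

Both examples are infinitesimally rigid, so Theorem 5.1 stabilizes them.

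## VIII. Conclusions

Infinitesimal rigidity alone allows the exact local compensation of biased sinusoidal measurement errors, relative to a minimal set of reference readings, by a time-invariant control without communication. Feeding each agent's own motion to its oscillators removes the restrictions on their gains, and identity (16) always provides suitable estimating agents.

The result is local in the shape and in all estimates, including the frequencies. The selection and the offset gains are computed offline from the whole target. These gains are chosen successively small, and we give no lower bound on the convergence rate or on the size of the region of attraction. Obtaining such bounds is left open.
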